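\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\DeclareMathOperator*{\E}{\mathbb E}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\leak}{leak}
\DeclareMathOperator{\poly}{poly}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\maxl}{\textsc{Max}-$\Lambda$}

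\title{Approximability in the Value-Oracle Model\\ via Tilted Polymorphisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Polymorphisms determine which constraint satisfaction problems are tractable and, under the unique games conjecture, how well each can be approximated. Brown-Cohen and Raghavendra asked whether they also explain tractability for functions given by a value oracle.

We characterize approximability in this model, unconditionally, for every class of functions $f:[q]^n\to[0,1]$ closed under averaging and minors, when the algorithm must tolerate a small perturbation of the oracle. The threshold is given by \emph{tilted polymorphisms}, which are symmetric approximate polymorphisms equipped with a substitute for a derivative. Below the threshold $O(n^3)$ queries suffice, and above it $2^{\Omega(n)}$ queries are necessary.

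For every Max-CSP, the same threshold governs value oracles with additive error $n^{-\gamma}$ throughout the range $1/2<\gamma<1$, and it is approached in polynomial time. Neither end of this range can be extended. For classes defined by full-dimensional cones of first and second differences, tilted polymorphisms also characterize approximability from an exact oracle.
\end{abstract}

\tableofcontents

\section{Introduction}

A submodular function given by a value oracle can be minimized with polynomially many queries \cite{GLS81}. A nonnegative one can be maximized within a factor of $1/2$, and doing better takes exponentially many queries \cite{FMV11,BFNS15}. For monotone $k$-submodular functions the corresponding factor is $k/(2k-1)$ \cite{ITY16,Che26}. These thresholds were found by designing an algorithm and a hard instance for the class at hand. One would like to know whether the two had to meet, and what property of a class decides where they do.

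\paragraph{Polymorphisms and Approximation.}
For explicitly given constraint satisfaction problems (CSPs), there is an answer. A \emph{$(c,s)$-approximate polymorphism} is a random coordinatewise operation that turns solutions of value $c$ into a solution of expected value at least $s$. Brown-Cohen and Raghavendra \cite{BR15}, reformulating \cite{Rag08}, showed that under the unique games conjecture the approximability of every Max-CSP is determined by its approximate polymorphisms with low influences.

The same paper asks whether polymorphisms explain tractability in the value-oracle model. It gives a minimization algorithm for functions with a lossless polymorphism that is measure preserving and has a transitive symmetry. Our goal is a necessary and sufficient condition, for every level of approximation and for the following general kind of class.

\begin{definition}[Closed class]
A class $\cF=\bigcup_n\cF_n$ of functions $f:[q]^n\to[0,1]$ is \emph{closed} if each $\cF_n$ is convex and, for all $f\in\cF_n$ and $\pi:[n]\to[m]$, the \emph{minor} $y\mapsto f(y_{\pi(1)},\dots,y_{\pi(n)})$ belongs to $\cF_m$.
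\end{definition}

The instances of any Max-CSP form a closed class. So do the functions admitting any given fractional polymorphism, and the coverage, XOS and subadditive functions. We treat maximization; minimization is covered by passing to $1-f$. An algorithm \emph{$(c,s)$-approximates} $\cF$ if, for each $f\in\cF$ with $\max f\ge c$, it outputs $y$ with $\E f(y)\ge s$.

\paragraph{Two Obstacles.}
An instance of a CSP of arity $k$ can be interpolated from $O(n^k)$ exact values, whatever its polymorphisms. Like Gaussian elimination in the theory of Max-CSPs, interpolation is a brittle method, and we set it aside by allowing a little noise. Write $y^{i\to b}$ for the assignment $y$ with coordinate $i$ set to $b$.

\begin{definition}[Perturbation]
A function $\tilde f=f+u$ is a \emph{$\delta$-perturbation} of $f$ if for all $y\in[q]^n$,
\[
|u(y)|\le\delta\qquad\text{and}\qquad \sum_{i}\max_b|u(y^{i\to b})-u(y)|\le\delta .
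\]
\end{definition}

For example, $u$ may be an arbitrary error of size $\delta/2n$, or a sum of arbitrary $k$-ary constraints of total weight $\delta/k$.

The second obstacle is that ordinary polymorphisms, however symmetric, are not enough. \textsc{Horn-3-Sat} has the AND function of every arity as a polymorphism. Yet with a perturbed oracle, beating $5/6$ on satisfiable instances takes exponentially many queries (Example~\ref{ex:horn}). A polymorphism rounds the marginals of good solutions, but it does not say how to find those marginals.

\paragraph{Tilted Polymorphisms.}
The missing ingredient is an estimate of what would be gained by tilting the operation towards one of its inputs. Let $\Delta$ be the simplex of distributions on $[q]$, and let $\Delta_R$ be the set of those whose probabilities are multiples of $1/R$. Given assignments $X^{(1)},\dots,X^{(R)}\in[q]^n$, let $p_i\in\Delta_R$ be the empirical distribution of their $i$th coordinates. A \emph{symmetric operation} is a map $g:\Delta_R\to\Delta$. Its output $y\sim g(X)$ has independent coordinates $y_i\sim g(p_i)$. Finally, let
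\[
\nabla_if(y)=\big(f(y^{i\to b})-f(y^{i\to q})\big)_{b\in[q-1]}\in\R^{q-1}.
\]

\begin{definition}[Tilted polymorphism]\label{def:tilt}
A \emph{tilted operation} of arity $R$ consists of a symmetric operation $g$ and a map $\lambda:\Delta_R\times[q]\to\R^{q-1}$ with $\sum_ap(a)\lambda(p,a)=0$ for all $p$. Let $\cP$ be a probability distribution over tilted operations with bounded support. Its \emph{norm} is the supremum of $\norm{\lambda}_\infty$ over the support.

We call $\cP$ a \emph{$(c,s)$-tilted polymorphism} for a set of functions if, for every $f$ in the set, all $X^{(1)},\dots,X^{(R)}$, and every $r$ with $f(X^{(r)})\ge c$,
\begin{equation}\label{eq:tilt}
\E_{(g,\lambda)\sim\cP}\ \E_{y\sim g(X)}\Big[f(y)+\sum_i\ip{\lambda(p_i,X^{(r)}_i),\nabla_if(y)}\Big]\ge s .
\end{equation}
\end{definition}

The sum in \eqref{eq:tilt} averages to zero over $r$. Hence, if all inputs have value at least $c$, the output has expected value at least $s$, as for an ordinary approximate polymorphism. It helps to think of $\lambda(p,a)$ as the derivative of $g$ at $p$ in the direction of the label $a$. For submodular minimization, this is essentially what it is (Example~\ref{ex:super}).

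\subsection{Our Results}

Throughout, $c$ is a number such that $\max f\ge c$ for some $f\in\cF$, and $0<\eps<1$. Implied constants may depend on everything but the number of variables. Define
\[
s_\cF(c)=\sup\left\{s \;\middle|\; \begin{array}{l}\text{there is $B$ such that, for every $R$, the class $\cF$ has a}\\ \text{$(c,s)$-tilted polymorphism of arity $R$ and norm at most $B$}\end{array}\right\}.
\]
This function is nondecreasing. It is at least $0$ (take $\lambda=0$) and at most $1$ (take all inputs equal).

\begin{theorem}[Characterization]\label{thm:main}
Let $\cF$ be any closed class.
\begin{enumerate}
\item There are $\delta>0$ and a randomized algorithm that $(c+\eps,\,s_\cF(c)-\eps)$-approximates $\cF$ using $O(n^3)$ queries to any $\delta$-perturbation of $f$.
\item For every $\delta>0$, any randomized algorithm that $(c,\,s_\cF(c)+\eps)$-approximates $\cF$ from $\delta$-perturbations makes $2^{\Omega(n)}$ queries.
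\end{enumerate}
\end{theorem}

Thus, up to $\eps$, whatever a robust algorithm achieves with $2^{o(n)}$ queries is achieved by one local-search scheme with $O(n^3)$ queries. The scheme needs samples from the polymorphism, so in full generality this is a bound on queries. It runs in polynomial time for self-bounding classes that are closed under fixing variables (Proposition~\ref{prop:time}).

For CSPs both halves can be strengthened. Let $\Lambda$ be a finite set of payoff functions $[q]^k\to[0,1]$. An instance of \maxl{} is a weighted average of these payoffs applied to tuples of variables, with repetitions allowed. Write $s_\Lambda$ for the threshold of this class.

\begin{theorem}[Max-CSPs]\label{thm:csp}
Let $1/2<\gamma<1$, and suppose an instance $f$ of \maxl{} is given by an arbitrary oracle $\tilde f$ with $\norm{\tilde f-f}_\infty\le n^{-\gamma}$.
\begin{enumerate}
\item For all large $n$, a randomized algorithm $(c+\eps,\,s_\Lambda(c)-\eps)$-approximates \maxl{} using $O(n^{3-2\gamma})$ queries and arithmetic operations.
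\item Any randomized algorithm that $(c-\eps,\,s_\Lambda(c)+\eps)$-approximates \maxl{} makes $2^{\Omega(n^{1-\gamma})}$ queries.
\end{enumerate}
Moreover, given rational $\Lambda,c,\eps$, one can compute a number between $s_\Lambda(c-\eps)-\eps$ and $s_\Lambda(c)$.
\end{theorem}

This is an unconditional analogue of Raghavendra's theorem for noisy value oracles. In particular, the approximability of a CSP does not depend on $\gamma$ in this range. Outside the range it can change (Section~\ref{sec:range}).

For many familiar classes, no noise is needed at all.

\begin{definition}[Second-order class]
Let $K_1\subseteq\R^{q-1}$ and $K_2\subseteq\R^{(q-1)\times(q-1)}$ be closed convex cones with nonempty interior, with $K_2$ closed under transposition. The associated \emph{second-order class} consists of all $f:[q]^n\to[0,1]$ with $\nabla_if(y)\in K_1$ and $\nabla_i\nabla_jf(y)\in K_2$ for all $y$ and $i\ne j$.
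\end{definition}

Examples are the submodular and the supermodular functions on powers of a finite lattice \cite{Top78}, the $k$-submodular functions \cite{WZ16}, and their monotone versions. Here the relevant threshold has no bound on the norm:
\[
s^*_\cF(c)=\sup\{s\mid \text{for all $n,R$, the set $\cF_n$ has a $(c,s)$-tilted polymorphism of arity $R$}\}.
\]

\begin{theorem}[Exact oracles]\label{thm:exact}
Let $\cF$ be a second-order class, accessed through an exact value oracle. Then $\poly(n,1/\eps)$ queries suffice to $(c+\eps,\,s^*_\cF(c)-\eps)$-approximate $\cF$, and $2^{\Omega(n)}$ queries are necessary to $(c-\eps,\,s^*_\cF(c)+\eps)$-approximate it.
\end{theorem}

We do not treat side constraints such as matroids, and we do not characterize exact oracles for arbitrary closed classes.

\subsection{Related Work}

Symmetric fractional polymorphisms characterize the exact solvability of explicit finite-valued CSPs \cite{KTZ15,TZ16}. Yoshida \cite{Yos11} proved an unconditional analogue of \cite{Rag08} for constant-time algorithms, which can read individual constraints. Oracle minimization has been developed class by class, recently for products of modular lattices \cite{ML27}.

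Our lower bounds use the hidden partitions of Feige, Mirrokni and Vondr\'ak \cite{FMV11} and Vondr\'ak \cite{Von13}. The smoothing step in Section~\ref{sec:exact} is Vondr\'ak's, adapted to general cones. Ene, Vondr\'ak and Wu \cite{EVW13} relate symmetry gaps to integrality gaps. Our hard instances satisfy a first-order condition that is weaker than symmetry under a group.

Inequality \eqref{eq:tilt} is a coordinatewise form of the \emph{upper linearization} of Pedramfar and Aggarwal \cite{PA24}, which is related to non-oblivious local search \cite{FW14}. The passage from such an inequality to an algorithm through online linear optimization is theirs. Explicit linearizations have recently improved the ratios for DR-submodular and $k$-submodular maximization \cite{AD26,Agg26}.

The work closest to ours is \cite{DR27}, on the optimal threshold for nonnegative DR-submodular maximization under down-closed constraints. Its hard instances also hide a subset of prescribed density in each of several public blocks. All of these linearization results concern particular classes with diminishing returns. Our contribution is that linearizations of the form \eqref{eq:tilt} capture all robust algorithms for every closed class.

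The scale $n^{-1/2}$ in Theorem~\ref{thm:csp} is familiar from the reconstruction of linear functions \cite{DN03} and from approximately submodular maximization \cite{HS16}.

\subsection{Technical Overview}

The algorithm keeps a belief $p_i\in\Delta$ about each coordinate of an optimal solution $o$, and applies the polymorphism to these beliefs. By \eqref{eq:tilt}, either the output is good or the tilt favors $o$ over the current beliefs. The tilt is a sum over coordinates, so a separate no-regret learner for each coordinate makes the second case rare.

For the converse, we follow the duality between polymorphisms and dictatorship tests in \cite[Section 7]{BR15}. If there is no tilted polymorphism, the minimax theorem gives a single function whose variables have a public type $p$ and a secret label $a$. The assignment of secret labels has value at least $c$, while every operation that sees only the types has value below $s$. Since the tilt was arbitrary, we get one more property: at every such operation, the variables of type $p$ and label $a$ carry almost exactly a $p(a)$ share of the gradient of their type.

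We then give each type a large block of variables and secretly label a $p(a)$ fraction of the block by $a$. At a typical query all variables in a block have nearly the same marginals, so a small perturbation erases the labels.

For CSPs, compactness makes the shares exactly right. Only a second-order term remains, and its typical size is $1/n$. For second-order classes this term can be removed without leaving the class.

\section{Background}

We identify a label $a$ with the vertex $e_a$ of $\Delta$. For $f:[q]^n\to\R$, its \emph{multilinear extension} is $F(x)=\E_{y\sim x}f(y)$, where $x\in\Delta^n$ and the coordinates $y_i\sim x_i$ are independent. Likewise $U$ denotes the extension of $u$.

To differentiate on a product of simplices, we use the first $q-1$ probabilities of each factor as coordinates. Thus $\nabla_iF(x)=\E_{y\sim x}\nabla_if(y)$. Norms of gradients and displacements are taken entrywise in these coordinates.

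\paragraph{Rounding.}
Let $R>q$ and $\rho=q/R$. For each $p\in\Delta$, fix $\hat p\in\Delta_R$ with full support and $\hat p\ge(1-\rho)p$ entrywise. Such a point exists, because the integers $\lfloor(R-q)p(a)\rfloor+1$ sum to at most $R$. For each label $a$, the vector
\begin{equation}\label{eq:mu}
\mu_{p,a}=\hat p+(1-\rho)(e_a-p)
\end{equation}
is then a probability distribution with mass at least $1-\rho$ on $a$. Its displacement from $\hat p$ is exactly proportional to that of $e_a$ from $p$. This will let us trade rounding error for noise in the optimal solution.

\section{Templates and Duality}

In this section we describe the objects dual to tilted polymorphisms.

\subsection{Templates}

Fix an arity $R$, and let $I=\{(p,a): p\in\Delta_R,\ p(a)>0\}$.

\begin{definition}
A \emph{template} of $f\in\cF_n$ is a polynomial $\Phi:\Delta^I\to[0,1]$ of the form $\Phi(z)=F(z_{\pi(1)},\dots,z_{\pi(n)})$, where $\pi:[n]\to I$.
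\end{definition}

The \emph{planted point} $z^*$ is given by $z^*_{p,a}=e_a$. A symmetric operation $g$ gives the point $z^g_{p,a}=g(p)$, and these points form the \emph{diagonal}. The linear map $(\Pi z)_{p,a}=\sum_{a'}p(a')z_{p,a'}$ projects onto the diagonal.

For a smooth $\Phi$, let $W=\Phi-\Phi\circ\Pi$. Then $W$ vanishes on the diagonal, and
\begin{equation}\label{eq:gradW}
\nabla_{p,a}W(z^g)=\nabla_{p,a}\Phi(z^g)-p(a)\sum_{a'}\nabla_{p,a'}\Phi(z^g),
\qquad \sum_a\nabla_{p,a}W(z^g)=0 .
\end{equation}
We will track three quantities:
\[
\val(\Phi)=\Phi(z^*),\qquad \sym(\Phi)=\max_g\Phi(z^g),\qquad \leak(\Phi)=\max_g\norm{\nabla W(z^g)}_1 .
\]
If $\leak(\Phi)=0$, then Taylor expansion at $\Pi z$ gives a constant $C$ with
\begin{equation}\label{eq:taylor}
|W(z)|\le C\norm{z-\Pi z}_\infty^2,\qquad \norm{\nabla W(z)}_1\le C\norm{z-\Pi z}_\infty .
\end{equation}

For a tilted operation $(g,\lambda)$, put
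\begin{equation}\label{eq:V}
V_\Phi(g,\lambda)=\Phi(z^g)+\sum_{(p,a)\in I}\ip{\lambda(p,a),\nabla_{p,a}\Phi(z^g)} .
\end{equation}
Since $\sum_ap(a)\lambda(p,a)=0$, we may replace $\nabla_{p,a}\Phi$ by $\nabla_{p,a}W$ in this sum. We say that $\cP$ \emph{certifies} $s$ on a set $\cT$ if $\E_\cP V_\Phi\ge s$ for all $\Phi\in\cT$.

\begin{observation}\label{obs:cert}
$\cP$ is a $(c,s)$-tilted polymorphism for a set of functions if and only if it certifies $s$ on all their templates with $\val(\Phi)\ge c$. In that case, $s\le\sym(\Phi)$ for every such template with $\leak(\Phi)=0$.
\end{observation}

\begin{proof}
Given $X$ and $r$, set $\pi(i)=(p_i,X^{(r)}_i)$. Then $\val(\Phi)=f(X^{(r)})$, and by the chain rule $\E_\cP V_\Phi$ is the left side of \eqref{eq:tilt}. Every $\pi:[n]\to I$ arises in this way. If $\leak(\Phi)=0$, then $V_\Phi(g,\lambda)=\Phi(z^g)$.
\end{proof}

Let $\cT(c)$ be the set of templates of functions in $\cF$ with $\val(\Phi)\ge c$. Let $\cT_n(c)$ be the set of those $\Phi$ in the convex hull of the templates of $\cF_n$ that have $\val(\Phi)\ge c$. In a closed class an average of templates is a template, since we can average the functions on disjoint sets of variables. So in that case $\cT(c)$ is convex and contains $\cT_n(c)$.

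\subsection{Duality}

\begin{lemma}\label{lem:dual}
Let $\cT$ be a convex set of nonnegative polynomials on $\Delta^I$, and let $B>0$. If no $\cP$ of norm at most $B$ certifies $s$ on $\cT$, then some $\Phi\in\cT$ has $\sym(\Phi)<s$ and $\leak(\Phi)\le 2s/B$.
\end{lemma}

\begin{proof}
The tilted operations with $\norm\lambda_\infty\le B$ form a compact polytope, so the distributions on them form a weakly compact set. The closed subsets $\{\cP:\E_\cP V_\Phi\ge s\}$ have empty intersection. Hence finitely many of them, say for $\Phi_1,\dots,\Phi_m$, already do.

The vectors $(\E_\cP V_{\Phi_j})_{j\le m}$ form a compact convex set disjoint from $[s,\infty)^m$. A strictly separating functional has nonnegative coefficients, which we normalize to sum to one. Since $V_\Phi$ is linear in $\Phi$, the corresponding average $\Phi\in\cT$ satisfies $V_\Phi(g,\lambda)<s$ whenever $\norm\lambda_\infty\le B$.

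Given $g$, let $\sigma_{p,a}$ be the sign vector of $\nabla_{p,a}W(z^g)$, or zero if $p(a)=0$. Take
\[
\lambda(p,a)=\frac B2\Big(\sigma_{p,a}-\sum_{a'}p(a')\sigma_{p,a'}\Big).
\]
This is a valid tilt with $\norm\lambda_\infty\le B$. By \eqref{eq:gradW},
\[
s>V_\Phi(g,\lambda)=\Phi(z^g)+\frac B2\norm{\nabla W(z^g)}_1 .
\]
Both terms are nonnegative, and the lemma follows.
\end{proof}

\subsection{Examples}

Here the domain is $\{0,1\}$, and a distribution is identified with its probability of $1$.

\begin{example}[Horn clauses]\label{ex:horn}
Give weight $1/6$ to each of the clauses $y_1$, $\ y_1\to y_2$ and $y_1\wedge y_2\to y_3$, and weight $1/2$ to $\neg(y_1\wedge y_2\wedge y_4)$. Take $R=2$. Map $y_1,y_2,y_3$ to $\alpha=z_{1/2,1}$ and map $y_4$ to $\beta=z_{1/2,0}$. The template is
\[
\Phi=1-\tfrac16\big(1-\alpha^3+3\alpha^2\beta\big).
\]
It has $\val(\Phi)=1$. At $\alpha=\beta=x$ its value is $(5-2x^3)/6$, and both partial derivatives equal $-x^2/2$. So $\leak(\Phi)=0$, and $s_\Lambda(1)\le5/6$ by Observation~\ref{obs:cert}.
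\end{example}

\begin{example}[Supermodular functions]\label{ex:super}
Fix $\sigma>0$ and draw $\theta$ uniformly from $[-\sigma,1]$. Let $g(p)$ be $(p-\theta)/\sigma$ truncated to $[0,1]$, and let $\lambda(p,a)=(1+\sigma)(a-p)g'(p)$. We claim that this is a $(c,c-2\sigma)$-tilted polymorphism for supermodular functions. Its norm does not depend on $R$, so $s_\cF(c)\ge c$.

Draw independent $t_i$ uniformly from $[p_i-\sigma,p_i]$, and realize the output as $y(\theta)_i=\mathbf 1[t_i>\theta]$. Let $v_i=\nabla_if(y(t_i))$ be the marginals along this chain. Supermodularity gives $f(o)\le f(0)+\ip{v,o}$ for all $o\in\{0,1\}^n$. In particular, the negative entries of $v$ sum to at least $-1$. Therefore
\[
(1+\sigma)\E_\theta f(y(\theta))=(1+\sigma)f(0)+\sum_iv_i(t_i+\sigma)\ge f(0)+\ip{v,p}-\sigma ,
\]
and so $f(o)-2\sigma\le\E_\theta f(y(\theta))+\ip{v,o-p}$. Since $\E v_i=(1+\sigma)\E[g'(p_i)\nabla_if(y)]$, taking expectations gives \eqref{eq:tilt}.
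\end{example}

\section{Algorithm via Polymorphisms}

All three theorems use the following algorithm. Its update rule is the regret matching of Hart and Mas-Colell \cite{HM00}. For a vector $S$, let $S^+$ denote its positive part.

\begin{center}
\fbox{\begin{minipage}{0.94\linewidth}
\textbf{Input:} an oracle $\tilde f$, a distribution $\cP$ of arity $R>q$, and a number of rounds $T$.

Set $S_i=0\in\R^q$ for each $i\in[n]$. For $t=1,\dots,T$:
\begin{itemize}\itemsep0pt
\item Let $p_i\in\Delta$ be proportional to $S_i^+$ (uniform if $S_i^+=0$), and round it to $\hat p_i$.
\item Sample $(g,\lambda)\sim\cP$. Put $x_i=g(\hat p_i)$ and sample $y^t\sim x$.
\item Query $\tilde f$ at $y^t$ and its neighbors. Add to each $S_i$ the vector
\[
\ell^t_i(a)=\Big\langle\lambda(\hat p_i,a)-\sum_{a'}p_i(a')\lambda(\hat p_i,a'),\ \nabla_i\tilde f(y^t)\Big\rangle .
\]
\end{itemize}
\textbf{Output:} $y^t$ for a uniformly random $t\in[T]$.
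\end{minipage}}
\end{center}

\begin{lemma}\label{lem:alg}
Suppose $\cP$ has norm at most $B$ and certifies $s$ on $\cT_n(c)$. Let $f\in\cF_n$, $\tilde f=f+u$ and $o\in[q]^n$ satisfy:
\begin{itemize}\itemsep0pt
\item $F(\mu)\ge c$ whenever $\mu_i(o_i)\ge1-\rho$ for all $i$;
\item $\norm{\nabla U(x)}_1\le\eta$ at every point $x$ that the algorithm can use;
\item $\norm{\nabla_i\tilde f(y)}_1\le d_i$ for all $i$ and $y$.
\end{itemize}
Then the output $y$ satisfies $\E f(y)\ge s-2B\eta-2B\sqrt{q/T}\,\sum_id_i$.
\end{lemma}

\begin{proof}
In each round $\ip{p_i,\ell_i^t}=0$, and hence $\ip{S_i^+,\ell^t_i}=0$. Therefore
\[
\norm{(S_i+\ell^t_i)^+}_2^2\le\norm{S_i^++\ell_i^t}_2^2\le\norm{S_i^+}_2^2+q(2Bd_i)^2 .
\]
Summing over the rounds, we get
\begin{equation}\label{eq:regret}
\sum_t\ell_i^t(o_i)\le2Bd_i\sqrt{qT}.
\end{equation}

Now fix a round and condition on the past. Let $\mu_i=\mu_{p_i,o_i}$ as in \eqref{eq:mu}. Draw $a_i\sim\mu_i$ independently, and let $\Phi$ be the expected template of $f$ under the map $\pi(i)=(\hat p_i,a_i)$. Then $\val(\Phi)=F(\mu)\ge c$, so $\Phi\in\cT_n(c)$.

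Put $v_i=\lambda(\hat p_i,o_i)-\sum_ap_i(a)\lambda(\hat p_i,a)$, so that $\norm{v_i}_\infty\le2B$. The tilt $\lambda(\hat p_i,\cdot)$ has mean zero under $\hat p_i$. By \eqref{eq:mu}, its mean under $\mu_i$ is $(1-\rho)v_i$. Thus
\[
V_\Phi(g,\lambda)=F(x)+(1-\rho)\sum_i\ip{v_i,\nabla_iF(x)} .
\]
Given $(g,\lambda)$, the mean of $\ell_i^t(o_i)$ is $\ip{v_i,\nabla_iF(x)+\nabla_iU(x)}$. Since $\E_\cP V_\Phi\ge s$,
\[
s\le\E f(y^t)+(1-\rho)\Big(\E\sum_i\ell_i^t(o_i)+2B\eta\Big).
\]
Average over $t$ and apply \eqref{eq:regret}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
There is $B\ge1$ such that $\cF$ has $(c,s_\cF(c)-\eps/3)$-tilted polymorphisms of norm at most $B$ and of every arity. Use arity $R=\lceil qn/\eps\rceil+q$, and let $f(o)\ge c+\eps$. If $\mu_i(o_i)\ge1-\rho$ for all $i$, then $F(\mu)\ge f(o)-n\rho\ge c$.

For a $\delta$-perturbation with $\delta\le1/2$, Lemma~\ref{lem:alg} applies with $\eta=2q\delta$ and $d_i=2q$. Choose $\delta=\eps/(12qB)$ and $T=O(B^2n^2/\eps^2)$, so that each error term is at most $\eps/3$. Each round makes $O(n)$ queries.
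\end{proof}

\paragraph{Running Time.}
The next proposition applies, for instance, to submodular functions and to monotone XOS functions plus constants.

\begin{proposition}\label{prop:time}
Let $\cF$ be a closed class that is also closed under fixing a variable to a constant. Suppose it is \emph{self-bounding}, in the sense that for some $K$,
\[
\sum_i\big(f(y)-\min_bf(y^{i\to b})\big)\le K\qquad\text{for all $f\in\cF$ and all $y$.}
\]
Then the algorithm of Theorem~\ref{thm:main} can be made to run in polynomial time.
\end{proposition}

\begin{proof}
The hypothesis gives $\ip{\nabla F(x),w-x}\ge-K$ for all $x,w\in\Delta^n$. This has two consequences. Integrating along a segment, $F((1-\rho)x+\rho w)\ge F(x)-2K\rho$ for $\rho\le1/2$. Also, $\norm{\nabla F(x)}_1\le qK/\kappa$ if all probabilities in $x$ are at least $\kappa$.

Fix a constant $R\ge2q$ with $2K\rho\le\eps/2$. Let $\cP$ be a $(c,s)$-tilted polymorphism of this arity, with $s=s_\cF(c)-\eps/4$. For $\Phi\in\cT(c+\eps/2)$ and a symmetric operation $\xi$, define $\Phi_\xi(z)=\Phi((1-\rho)z+\rho z^\xi)$. This is the template of an average of restrictions of the underlying function, and it lies in $\cT(c)$. Moreover,
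\[
V_{\Phi_\xi}(g,\lambda)=V_\Phi(g',\lambda'),\qquad\text{where }g'=(1-\rho)g+\rho\xi,\quad\lambda'=(1-\rho)\lambda .
\]
Draw $\xi$ uniformly among the operations whose probabilities are all at least $1/2q$. The law of $(g',\lambda')$ then certifies $s$ on $\cT(c+\eps/2)$. The operation $g'$ has a density, and its probabilities are at least $\rho/2q$.

On such operations $V_\Phi$ is bounded and Lipschitz in $\lambda'$, uniformly in $\Phi$. At a cost of $\eps/8$, we may therefore round $\lambda'$ to a finite rational net and approximate the resulting densities of $g'$ in $L^1$ by rational step functions. The new distribution has a finite description. For $\Phi\in\cT_n(c+\eps/2)$ the function $V_\Phi$ is $O(n^2)$-Lipschitz in $g'$, so sampling with $O(\log n)$ bits of precision costs another $\eps/8$. Now apply Lemma~\ref{lem:alg} as before, with $c+\eps/2$ in place of $c$.
\end{proof}

\section{Hardness via Hidden Partitions}

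\subsection{Hidden Partitions}

Fix $R$ and let $M=(q-1)|I|$. Given a large number $N$ of variables, put $N'=\lfloor N/(R|\Delta_R|)\rfloor$. Fix disjoint blocks $A_p\subseteq[N]$ of size $RN'$, one for each $p\in\Delta_R$. The remaining variables are dummies.

A \emph{hidden partition} splits each $A_p$ into parts $A_{p,a}$ of size $p(a)RN'$. Given such a partition, an assignment $y\in[q]^N$ determines a point $z(y)\in\Delta^I$, where $z(y)_{p,a}$ is the empirical distribution of $y$ on $A_{p,a}$. Note that $\Pi z(y)$ does not depend on the partition. Call $y$ \emph{$t$-balanced} if $\norm{z(y)-\Pi z(y)}_\infty\le t$.

\begin{lemma}\label{lem:hide}
Associate to each hidden partition a function $f:[q]^N\to[0,1]$ and an oracle $\tilde f$. Suppose there is a function $f_0$, independent of the partition, such that $\tilde f(y)=f_0(y)$ and $f(y)\le s$ for all $t$-balanced $y$. Then for every randomized algorithm making at most $J$ queries, there is a partition on which its output satisfies
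\[
\E f(y)\le s+2M(J+1)e^{-2t^2N'} .
\]
\end{lemma}

\begin{proof}
Choose the partition uniformly at random. Each $A_{p,a}$ is then a uniform subset of $A_p$ of size at least $N'$. By Hoeffding's inequality for sampling without replacement \cite{Hoe63}, a fixed $y$ fails to be $t$-balanced with probability at most $2Me^{-2t^2N'}$.

Fix the coins of the algorithm and run it on $f_0$. Its queries and its output do not depend on the partition. If all of them are $t$-balanced, the run on $\tilde f$ is identical and the output has value at most $s$. Take a union bound, and average over the coins.
\end{proof}

\begin{lemma}\label{lem:blow}
If $\Phi$ is a template of a function in a closed class $\cF$, then $f(y)=\Phi(z(y))$ belongs to $\cF_N$, and $\max f\ge\val(\Phi)$.
\end{lemma}

\begin{proof}
Let $\Phi$ come from $f'\in\cF_n$ and $\pi$. Then $f(y)=\E f'(y_{j_1},\dots,y_{j_n})$, where the indices $j_i\in A_{\pi(i)}$ are uniform and independent. So $f$ is an average of minors of $f'$. The assignment equal to $a$ on each $A_{p,a}$ has $z(y)=z^*$.
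\end{proof}

\subsection{Erasing the Leak}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
Let $s=s_\cF(c)+\eps/3\le2$ and $\eta=\min(\delta,\eps)/35$. By the definition of $s_\cF$, for some $R$ there is no $(c,s)$-tilted polymorphism of arity $R$ and norm at most $4/\eta$. Lemma~\ref{lem:dual} gives $\Phi\in\cT(c)$ with $\sym(\Phi)<s$ and $\leak(\Phi)\le\eta$.

Write $h=z-\Pi z$. By uniform continuity, there is $\tau\in(0,1]$ such that $\norm{\nabla W(z)}_1\le2\eta$ whenever $\norm h_\infty\le2\tau$. Integrating from $\Pi z$ to $z$ gives $|W(z)|\le4\eta\tau$ in the same region.

Fix a smooth $\psi:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, with $|\psi'|\le2$. Fix a positive even integer $\nu\ge\log_2M$, so that $\norm h_\infty\le\norm h_\nu\le2\norm h_\infty$. Set $\chi(z)=\psi(\norm h_\nu/\tau)$. This function is smooth, equals $1$ if $\norm h_\infty\le\tau/2$, and vanishes if $\norm h_\infty\ge2\tau$. It is $(8/\tau)$-Lipschitz in the $\ell_\infty$ norm, so $\norm{\nabla\chi}_1\le8/\tau$. Hence, everywhere on $\Delta^I$,
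\[
|\chi W|\le4\eta,\qquad\norm{\nabla(\chi W)}_1\le2\eta+\frac8\tau\cdot4\eta\tau=34\eta .
\]
For each hidden partition, define
\[
f(y)=\Phi(z(y)),\qquad u(y)=-(\chi W)(z(y)),\qquad \tilde f=f+u .
\]

\paragraph{Completeness.}
By Lemma~\ref{lem:blow}, $f\in\cF_N$ and $\max f\ge c$. Changing a variable $i\in A_{p,a}$ moves only $z_{p,a}$, by at most $1/|A_{p,a}|$ in each entry. Thus
\[
\max_b|u(y^{i\to b})-u(y)|\le\frac{\norm{\nabla_{p,a}(\chi W)(z(y))}_1}{|A_{p,a}|}+O(N^{-2}).
\]
The sum over $i$ is at most $34\eta+O(1/N)$. So $\tilde f$ is a $\delta$-perturbation of $f$ for large $N$.

\paragraph{Soundness.}
If $y$ is $(\tau/2)$-balanced, then $\tilde f(y)=\Phi(\Pi z(y))$, which does not depend on the partition. Also $f(y)\le s+4\eta\le s_\cF(c)+\eps/2$. By Lemma~\ref{lem:hide}, reaching expected value $s_\cF(c)+\eps$ takes $2^{\Omega(N)}$ queries.
\end{proof}

\section{Tilted Polymorphisms for CSPs}

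For a fixed arity $R$, the templates of \maxl{} form a polytope: they are the convex hull of the finitely many templates of single constraints. Both parts of Theorem~\ref{thm:csp} rely on this fact.

\subsection{Templates without Leak}

In the previous section, the arity could grow as the leak tended to zero. The next lemma avoids this by merging nearby types.

\begin{lemma}\label{lem:merge}
Let $R>q$ and $\rho=q/R$. Then \maxl{} has a template $\Phi$ of arity $R$ with $\val(\Phi)\ge c-k\rho$, $\ \sym(\Phi)\le s_\Lambda(c)$ and $\leak(\Phi)=0$.
\end{lemma}

\begin{proof}
For each $j\ge1$, Lemma~\ref{lem:dual} gives a template $\Psi$, of some arity $R_j$, with $\val(\Psi)\ge c$, $\ \sym(\Psi)\le s_\Lambda(c)+1/j$ and $\leak(\Psi)\le1/j$. Round each $p\in\Delta_{R_j}$ to $\hat p\in\Delta_R$, and define
\[
\Phi_j(z)=\Psi(z'),\qquad z'_{p,a}=\sum_{b\in[q]}\mu_{p,a}(b)\,z_{\hat p,b}.
\]
By multilinearity, $\Phi_j$ is the expected template obtained by reassigning each variable independently from $(p,a)$ to $(\hat p,b)$, with $b\sim\mu_{p,a}$. So it is a template of arity $R$.

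Each variable changes its label with probability at most $\rho$, so $\val(\Phi_j)\ge c-k\rho$. If $z$ is diagonal then so is $z'$, and hence $\sym(\Phi_j)\le\sym(\Psi)$.

At a diagonal point $z$, put $D_{p,a}=\nabla_{p,a}\Psi(z')$, with $D_{p,a}=0$ if $p(a)=0$. Put $D_p=\sum_aD_{p,a}$. For $w\in\Delta_R$, the chain rule and \eqref{eq:mu} give
\[
\nabla_{w,b}\Phi_j(z)=\sum_{p:\,\hat p=w}\Big(w(b)D_p+(1-\rho)\big(D_{p,b}-p(b)D_p\big)\Big).
\]
The sum of these vectors over $b$ is $\sum_{p:\,\hat p=w}D_p$. So the vector \eqref{eq:gradW} for $\Phi_j$ at $(w,b)$ equals $(1-\rho)\sum_{p:\,\hat p=w}(D_{p,b}-p(b)D_p)$. It follows that $\leak(\Phi_j)\le\leak(\Psi)$.

Any limit point of the sequence $\Phi_j$ in the polytope of templates has the required properties.
\end{proof}

\subsection{Noisy Oracles}

An error of size $n^{-\gamma}$ can be much larger than a single marginal. On average, however, it has little effect on the gradient.

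\begin{lemma}\label{lem:noise}
If all probabilities in $x\in\Delta^n$ are at least $\kappa$, then $\norm{\nabla U(x)}_1\le(q/\kappa)\sqrt n\,\norm u_\infty$.
\end{lemma}

\begin{proof}
Let $\sigma$ be the sign vector of $\nabla U(x)$. For $y\sim x$, put
\[
Z_i=\sum_{b<q}\sigma_{i,b}\Big(\frac{\mathbf 1[y_i=b]}{x_i(b)}-\frac{\mathbf 1[y_i=q]}{x_i(q)}\Big).
\]
The $Z_i$ are independent, have mean zero, and satisfy $|Z_i|\le q/\kappa$. Since $\norm{\nabla U(x)}_1=\E[u(y)\sum_iZ_i]$, the bound follows from Cauchy--Schwarz.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:csp}]
Fix a constant $R>q$ with $k\rho\le\eps$.

For the algorithm, start from a $(c,s_\Lambda(c)-\eps/4)$-tilted polymorphism of arity $R$, and let $B$ be an integer bounding its norm. The functions $V_\Phi$ are uniformly bounded and equicontinuous on the tilted operations with $\norm\lambda_\infty\le B$, because the templates form a polytope. At a cost of $\eps/4$, we may therefore assume that $\cP$ is finitely supported and rational, and that every $g(p)$ has full support. This finite object is built into the algorithm.

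Let $f(o)\ge c+\eps$. If $\mu_i(o_i)\ge1-\rho$ for all $i$, then $F(\mu)\ge f(o)-k\rho\ge c$. By Lemma~\ref{lem:noise}, we may apply Lemma~\ref{lem:alg} with $\eta=O(n^{1/2-\gamma})=o(1)$. We may also take $d_i=q(w_i+2n^{-\gamma})$, where $w_i$ is the weight of the constraints containing $i$. Since $\sum_iw_i\le k$, we have $\sum_id_i=O(n^{1-\gamma})$. So $T=O(n^{2-2\gamma})$ rounds suffice, each with $O(n)$ queries and operations.

For the lower bound, take $\Phi$ from Lemma~\ref{lem:merge} and let $f(y)=\Phi(z(y))$. By Lemma~\ref{lem:blow}, this is an instance with $\max f\ge c-\eps$. Set $t=(N^{-\gamma}/C)^{1/2}$, with $C$ from \eqref{eq:taylor}. Let $\tilde f(y)=\Phi(\Pi z(y))$ if $y$ is $t$-balanced, and $\tilde f(y)=f(y)$ otherwise. Then $\norm{\tilde f-f}_\infty\le N^{-\gamma}$, and every $t$-balanced $y$ has $f(y)\le s_\Lambda(c)+N^{-\gamma}$. Since $t^2N'=\Omega(N^{1-\gamma})$, Lemma~\ref{lem:hide} gives the claim.

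Finally, consider the minimum of $\sym(\Phi)$ over templates of arity $R$ with $\val(\Phi)\ge c-\eps$ and $\leak(\Phi)=0$. It lies between $s_\Lambda(c-\eps)$ and $s_\Lambda(c)$, by Observation~\ref{obs:cert} and Lemma~\ref{lem:merge}. The condition $\leak(\Phi)=0$ is a finite system of linear equations in the coefficients of $\Phi$. Templates are $qk$-Lipschitz in the $\ell_\infty$ norm, so restricting $g$ to an explicit finite net lowers $\sym(\Phi)$ by at most $\eps$. What remains is a finite linear program.
\end{proof}

\subsection{The Range of the Error}\label{sec:range}

We use the notation $\alpha,\beta$ of Example~\ref{ex:horn}.

The algorithmic part of Theorem~\ref{thm:csp} fails for $0<\gamma<1/2$. Unary Boolean constraints have $s_\Lambda(c)\ge c$ by Example~\ref{ex:super}. Their template $(\alpha+1-\beta)/2$ has $\val=1$, $\ \sym=1/2$ and $|W(z)|\le\norm{z-\Pi z}_\infty$. The argument above with $t=N^{-\gamma}$ shows that beating $1/2$ by a constant takes $2^{\Omega(N^{1-2\gamma})}$ queries.

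The threshold also changes for $\gamma>1$. The \textsc{Max-Cut} template $\alpha(1-\beta)+\beta(1-\alpha)$ has no leak and gives $s_\Lambda(1)\le1/2$. But the Fourier expansion of $\tilde f$, truncated at degree two, is within $n^{-\gamma}$ of $f$ in $L^2$. By Cauchy--Schwarz it is within $O(n^{1-\gamma})=o(1)$ of $f$ at every point. Its $O(n^2)$ coefficients can be estimated by sampling, so polynomially many queries determine a nearly optimal cut.

\section{Exact Value Oracles}\label{sec:exact}

In this section $\cF$ is a second-order class. The perturbations must now stay inside $\cF$, so we first make room for them.

\subsection{Admissible Functions}

The \emph{jet} of a smooth function $\Psi$ at a point of $\Delta^I$ consists of its value, gradient and Hessian there. We measure jets in the entrywise maximum norm. A jet is \emph{admissible} if its value lies in $[0,1]$, each gradient block $\nabla_\iota\Psi$ lies in $K_1$, and each Hessian block $\nabla_\iota\nabla_{\iota'}\Psi$ lies in $K_2$, for all $\iota,\iota'\in I$. It is \emph{strictly admissible} if they lie in the interiors of these sets. A function is (strictly) admissible if all its jets are.

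Every $\Phi\in\cT_n(c)$ is admissible, since its derivative blocks are nonnegative combinations of differences of functions in $\cF$. For the same reason $\Phi\circ\Pi$ is admissible. Note also that $\cT_n(c)$ is a compact set of polynomials of degree at most $n$.

\begin{lemma}\label{lem:slack}
There is a constant $\kappa_0\in(0,1/8]$, depending only on the cones, with the following property. For each $R$, put $\theta=\kappa_0(R+1)^{-2q}$. Then there is a polynomial $Q=Q\circ\Pi$ with values in $[0,1]$ such that, if every jet of $\Psi$ is within $\eps\theta$ of an admissible jet, then $(1-\eps)\Psi+\eps Q$ is strictly admissible.
\end{lemma}

\begin{proof}
Choose $v$ in the interior of $K_1$ and a symmetric matrix $D$ in the interior of $K_2$. After scaling $v$ up, $v+Dm$ is interior to $K_1$ for all $m\in\Delta$. Let
\[
Q_0(m)=\tfrac12+\kappa\big(\ip{v,m}+\tfrac12m^{\mathsf T}Dm\big),
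\]
with $\kappa>0$ so small that $1/4\le Q_0\le3/4$. By compactness, for some $\kappa_0$ the jets of $Q_0$ remain strictly admissible under all changes of size at most $\kappa_0$.

Set $Q(z)=Q_0(\sum_\iota w_\iota z_\iota)$, where $w_{p,a}=p(a)/|\Delta_R|\ge(R+1)^{-q}$. Then $Q=Q\circ\Pi$. Its derivative blocks are $w_\iota\nabla Q_0$ and $w_\iota w_{\iota'}\nabla^2Q_0$, so its jets remain strictly admissible under changes of size at most $\theta$. Each jet of $(1-\eps)\Psi+\eps Q$ is therefore $1-\eps$ times an admissible jet plus $\eps$ times a strictly admissible one.
\end{proof}

\begin{lemma}\label{lem:discrete}
Let $\Psi$ be strictly admissible. For all large $N$, the function $y\mapsto\Psi(z(y))$ belongs to $\cF_N$. If $\Psi$ is a polynomial, then $\Psi$ is itself a template of a function in $\cF$.
\end{lemma}

\begin{proof}
More generally, let $f(y)=\Psi_N(z(y))$, where the jets of $\Psi_N$ converge uniformly to those of $\Psi$. Take distinct variables $i\in A_\iota$ and $j\in A_{\iota'}$. Writing differences as integrals of derivatives gives
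\[
|A_\iota|\,\nabla_if(y)=\nabla_\iota\Psi(z(y))+o(1),\qquad
|A_\iota||A_{\iota'}|\,\nabla_i\nabla_jf(y)=\nabla_\iota\nabla_{\iota'}\Psi(z(y))+o(1),
\]
uniformly in $y$. Differences in dummy variables vanish. By strict admissibility and compactness, $f\in\cF_N$ for large $N$. Taking $\Psi_N=\Psi$ proves the first claim.

For the second, write $(t)_e=t(t-1)\cdots(t-e+1)$. Obtain $\Psi_N$ from $\Psi$ by replacing, in each monomial and for each $\iota$, the factor
\[
\prod_bz_{\iota,b}^{e_b}\qquad\text{by}\qquad\frac{\prod_b(|A_\iota|z_{\iota,b})_{e_b}}{(|A_\iota|)_{\sum_be_b}} .
\]
The coefficients of $\Psi_N$ converge to those of $\Psi$, so $f\in\cF_N$ for large $N$. If the variables of each $A_\iota$ are drawn independently from $z_\iota$, the formula for multinomial factorial moments gives $\E f(y)=\Psi(z)$. Thus $\Psi$ is a template of $f$.
\end{proof}

\subsection{Bounding the Norm}

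The definition of $s^*_\cF$ allows arbitrarily large tilts. We show next that polynomially large ones suffice, because a small leak can be repaired inside the class.

\begin{lemma}\label{lem:norm}
For all $n$ and $R$, some $\cP$ of arity $R$ and norm at most $B=32n^4/(\eps\theta)$ certifies $s^*_\cF(c)-\eps$ on $\cT_n(c+2\eps)$.
\end{lemma}

\begin{proof}
Suppose not. Since $s^*_\cF(c)\le1$, Lemma~\ref{lem:dual} gives $\Phi\in\cT_n(c+2\eps)$ with $\sym(\Phi)<s_\cF^*(c)-\eps$ and $\leak(\Phi)\le2/B$. Let
\[
H(z)=\ip{\nabla W(\Pi z),\,z-\Pi z}.
\]
This is a polynomial of degree at most $n$, with $|H|\le2/B$ on $\Delta^I$. It vanishes on the diagonal, and by \eqref{eq:gradW} its gradient there equals that of $W$. Hence $\leak(\Phi-H)=0$.

The Markov brothers' inequality states that a univariate polynomial $P$ of degree at most $n$ satisfies $|P'|\le2n^2\max|P|$ on $[0,1]$. Apply it on the segments from $z_\iota$ to $e_b$ and from $z_\iota$ to $e_q$, and subtract. This shows that a partial derivative increases the supremum norm on $\Delta^I$ by a factor of at most $4n^2$. So all jets of $H$ have size at most $32n^4/B=\eps\theta$.

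By Lemmas~\ref{lem:slack} and~\ref{lem:discrete}, the polynomial $\Psi=(1-\eps)(\Phi-H)+\eps Q$ is a template of a function in some $\cF_N$. It satisfies
\[
\leak(\Psi)=0,\qquad\val(\Psi)\ge\val(\Phi)-2\eps\ge c,\qquad\sym(\Psi)\le\sym(\Phi)+\eps<s^*_\cF(c).
\]
But Observation~\ref{obs:cert}, applied to $\cF_N$, gives $s^*_\cF(c)\le\sym(\Psi)$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
It suffices to prove both statements with $3\eps$ in place of $\eps$.

For the algorithm, let $R=\lceil qn/\eps\rceil+q$ and take $\cP$ from Lemma~\ref{lem:norm}. Its norm is $\poly(n,1/\eps)$. If $f(o)\ge c+3\eps$, then Lemma~\ref{lem:alg} applies with $c+2\eps$ in place of $c$, with $\eta=0$ and with $d_i=q$. After $\poly(n,1/\eps)$ rounds, the output has expected value at least $s^*_\cF(c)-2\eps$.

For the lower bound, let $s=s^*_\cF(c)+\eps$. For some $n$ and $R$, no $\cP$ of any finite norm certifies $s$ on $\cT_n(c)$. Apply Lemma~\ref{lem:dual} with $B\to\infty$ and pass to a limit point. This gives $\Phi\in\cT_n(c)$ with $\sym(\Phi)\le s$ and $\leak(\Phi)=0$.

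Following \cite{Von13}, we cut off $W$ on a logarithmic scale. Let $h=z-\Pi z$, and let $\psi$ be as in the proof of Theorem~\ref{thm:main}. For a large constant $L$, put
\[
\chi(z)=\psi\Big(3+\frac{\log\norm h_2}{L}\Big),\qquad\Psi=\Phi-\chi W ,
\]
with $\chi=1$ on the diagonal. Then $\chi=1$ for $\norm h_2\le e^{-2L}$, and $\chi=0$ for $\norm h_2\ge e^{-L}$. The first and second derivatives of $\chi$ are $O(1/(L\norm h_2))$ and $O(1/(L\norm h_2^2))$, with constants independent of $L$.

At each point, compare the jet of $\Psi$ with $1-\chi$ times the jet of $\Phi$ plus $\chi$ times the jet of $\Phi\circ\Pi$. The latter combination is admissible. The two differ only by the terms
\[
W\nabla\chi\qquad\text{and}\qquad \nabla\chi\,\nabla W^{\mathsf T}+\nabla W\,\nabla\chi^{\mathsf T}+W\nabla^2\chi ,
\]
which are $O(1/L)$ by \eqref{eq:taylor}. Also $|\chi W|\le Ce^{-2L}$. So for large $L$, Lemma~\ref{lem:slack} shows that $\Psi'=(1-\eps)\Psi+\eps Q$ is strictly admissible, and $\Psi'(z^*)\ge c-2\eps$.

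By Lemma~\ref{lem:discrete}, $f(y)=\Psi'(z(y))$ belongs to $\cF_N$ for large $N$, and $\max f\ge c-2\eps$. Let $t=e^{-2L}/\sqrt M$. For every $t$-balanced $y$,
\[
f(y)=(1-\eps)\Phi(\Pi z(y))+\eps Q(\Pi z(y))\le s^*_\cF(c)+2\eps ,
\]
and this value does not depend on the partition. By Lemma~\ref{lem:hide} with $\tilde f=f$, reaching expected value $s^*_\cF(c)+3\eps$ takes $2^{\Omega(N)}$ queries.
\end{proof}

\begin{thebibliography}{BFNS15}\small

\bibitem[AD26]{AD26} V.~Aggarwal and D.~Du. A $(2\sqrt3-3)$-approximation for online and offline non-monotone DR-submodular maximization. arXiv:2610.21072, 2026.

\bibitem[Agg26]{Agg26} V.~Aggarwal. Geometry-dependent approximation for non-monotone $k$-submodular maximization. arXiv:2610.04049, 2026.

\bibitem[BFNS15]{BFNS15} N.~Buchbinder, M.~Feldman, J.~Naor, and R.~Schwartz. A tight linear time (1/2)-approximation for unconstrained submodular maximization. \emph{SIAM J. Comput.} 44(5), 2015.

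\bibitem[BR15]{BR15} J.~Brown-Cohen and P.~Raghavendra. Combinatorial optimization algorithms via polymorphisms. arXiv:1501.01598, 2015.

\bibitem[Che26]{Che26} S.~Chen. A tight oracle threshold for $k$-submodular maximization. arXiv:2610.26677, 2026.

\bibitem[DN03]{DN03} I.~Dinur and K.~Nissim. Revealing information while preserving privacy. \emph{PODS}, 2003.

\bibitem[DR27]{DR27} The optimal approximation threshold for nonnegative DR-submodular maximization under down-closed convex constraints. Preprint, arXiv:2612.50790.

\bibitem[EVW13]{EVW13} A.~Ene, J.~Vondr\'ak, and Y.~Wu. Local distribution and the symmetry gap: approximability of multiway partitioning problems. \emph{SODA}, 2013.

\bibitem[FMV11]{FMV11} U.~Feige, V.~Mirrokni, and J.~Vondr\'ak. Maximizing non-monotone submodular functions. \emph{SIAM J. Comput.} 40(4), 2011.

\bibitem[FW14]{FW14} Y.~Filmus and J.~Ward. Monotone submodular maximization over a matroid via non-oblivious local search. \emph{SIAM J. Comput.} 43(2), 2014.

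\bibitem[GLS81]{GLS81} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. The ellipsoid method and its consequences in combinatorial optimization. \emph{Combinatorica} 1(2), 1981.

\bibitem[HM00]{HM00} S.~Hart and A.~Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. \emph{Econometrica} 68(5), 2000.

\bibitem[Hoe63]{Hoe63} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 1963.

\bibitem[HS16]{HS16} T.~Horel and Y.~Singer. Maximization of approximately submodular functions. \emph{NIPS}, 2016.

\bibitem[ITY16]{ITY16} S.~Iwata, S.~Tanigawa, and Y.~Yoshida. Improved approximation algorithms for $k$-submodular function maximization. \emph{SODA}, 2016.

\bibitem[KT\v{Z}15]{KTZ15} V.~Kolmogorov, J.~Thapper, and S.~\v{Z}ivn\'y. The power of linear programming for general-valued CSPs. \emph{SIAM J. Comput.} 44(1), 2015.

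\bibitem[ML27]{ML27} A polynomial time algorithm for minimizing submodular functions on modular lattices. Preprint, arXiv:2612.47210.

\bibitem[PA24]{PA24} M.~Pedramfar and V.~Aggarwal. From linear to linearizable optimization: a novel framework with applications to stationary and non-stationary DR-submodular optimization. \emph{NeurIPS}, 2024.

\bibitem[Rag08]{Rag08} P.~Raghavendra. Optimal algorithms and inapproximability results for every CSP? \emph{STOC}, 2008.

\bibitem[Top78]{Top78} D.~Topkis. Minimizing a submodular function on a lattice. \emph{Oper. Res.} 26(2), 1978.

\bibitem[T\v{Z}16]{TZ16} J.~Thapper and S.~\v{Z}ivn\'y. The complexity of finite-valued CSPs. \emph{J. ACM} 63(4), 2016.

\bibitem[Von13]{Von13} J.~Vondr\'ak. Symmetry and approximability of submodular maximization problems. \emph{SIAM J. Comput.} 42(1), 2013.

\bibitem[W\v{Z}16]{WZ16} J.~Ward and S.~\v{Z}ivn\'y. Maximizing $k$-submodular functions and beyond. \emph{ACM Trans. Algorithms} 12(4), 2016.

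\bibitem[Yos11]{Yos11} Y.~Yoshida. Optimal constant-time approximation algorithms and (unconditional) inapproximability results for every bounded-degree CSP. \emph{STOC}, 2011.

\end{thebibliography}

\end{document}
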